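# Fisher Consistency of Truncated Multicategory Hinge Losses with Unequal Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When all errors among $k$ classes cost the same, truncating the Crammer–Singer hinge loss at a location $s\in[-1/(k-1),0]$ makes it Fisher consistent. We determine the admissible locations for every cost matrix $L$. The truncated loss, which includes the ramp losses of structured prediction, is Fisher consistent on every set of candidate labels if and only if $-\tau(L)\le s\le 0$, for an explicit $\tau(L)>0$. The only exceptions are three small matrices, for which every $s\le0$ works. We also find the best constant in the excess risk bound. When all labels are always candidates, a second threshold is sharp for almost every $L$, up to finitely many values of $s$. For the Hamming cost, both thresholds have order $1/\log k$. Finally, we show that no compact convex constraint can take the place of truncation.

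## 1 Background on Truncated Hinge Losses

The hinge loss of the binary Support Vector Machine (SVM) is Fisher consistent: its population minimizer gives the Bayes rule (Lin, 2002). With $k$ classes, one learns scores $\boldsymbol f=(f_1,\dots,f_k)$ and predicts the label with the largest score. Let $H_s(u)=[s-u]_+$ and $g_y=f_y-\max_{j\ne y}f_j$. The loss $H_1(g_y)$ of Crammer and Singer (2001) is not Fisher consistent for $k\ge3$ (Zhang, 2004; Tewari and Bartlett, 2007).

Liu (2007) studied two remedies for inconsistent hinge losses, bounded constraints and truncation. His Lemma 7 shows that the truncated loss
$$H_1(g_y)-H_s(g_y)\tag{1}$$
is Fisher consistent for $s\in[-1/(k-1),0]$, and his Lemma 6 allows every $s\le0$ when $k=2$. Wu and Liu (2007) showed that the interval cannot be enlarged when $k\ge3$. These results assume equal misclassification costs. Liu also left open whether bounded constraints can repair the Crammer–Singer loss.

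Unequal costs are harder to handle. Liu, Wu and He (2010) found that cost-based weights do not work well with truncation, and used utility-based weights instead. The structured SVM puts the costs in the margins, and it is consistent only under strong metric conditions (Nowak-Vila, Rudi and Bach, 2022). With the argmax rule it fails even for branching tree metrics and for the Hamming cost on three bits (Fei and Luo, 2026).

We treat the truncation of this loss for arbitrary costs. Section 2 defines the loss. Section 3 finds all locations at which it is consistent on every candidate set, together with the best excess risk bound. Section 4 considers the full label set alone and gives examples. Section 5 answers the question on bounded constraints, and Section 6 describes what remains open.

## 2 Multicategory SVM with Unequal Costs

Write $[k]=\{1,\dots,k\}$, with $k\ge2$. Let $L(y,j)$ be the cost of predicting $j$ when the true label is $y$. We assume only that $L(y,y)=0$ and that $L(y,j)>0$ for $j\ne y$. The prediction at an input $\boldsymbol x$ is chosen from a given nonempty *candidate set* $C\subseteq[k]$. In ordinary classification $C=[k]$. In structured prediction $C$ is often a short list, which may omit the true label.

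For $s\le0$ and $\boldsymbol f\in\mathbb R^C$, define
$$V_s(\boldsymbol f,y)=\max_{j\in C}\{f_j+L(y,j)\}-\max_{j\in C}\{f_j+sL(y,j)\}.\tag{2}$$
Adding a constant to all scores does not change (2), so a sum-to-zero constraint is immaterial. The family contains the following losses.

(a) (Liu, 2007; Wu and Liu, 2007) The truncated hinge loss (1), for the 0–1 cost and $C=[k]$.

(b) (Do et al., 2008) The structured ramp loss, for $s=0$. McAllester and Keshet (2011) proved a consistency theorem for this loss.

(c) (Gimpel and Smith, 2012; Chiang, 2012; Jehl, Lawrence and Riezler, 2019) The "hope and fear" ramp loss, for $s=-1$. It is used on candidate lists in machine translation.

(d) (Tsochantaridis et al., 2005) The structured hinge loss, as $s\to-\infty$ with $C=[k]$.

**Throughout, $t=-s\ge0$.** Fix $\boldsymbol x$, and let $P=(P_1,\dots,P_k)$ be the conditional distribution of $Y$. Put
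$$R(\boldsymbol f)=\sum_yP_yV_s(\boldsymbol f,y),\qquad r_j=\sum_yP_yL(y,j),\qquad r_A=\min_{j\in A}r_j .$$
The function $R$ is nonnegative and is affine on each of finitely many polyhedra covering $\mathbb R^C$. Hence it attains its minimum on every nonempty polyhedron.

A label $j\in C$ is a *Bayes label* if $r_j=r_C$. We call $V_s$ *Fisher consistent on $C$* if, for every $P$ on $[k]$ with a unique Bayes label $j^*$, every minimizer of $R$ has $j^*$ as its only largest coordinate. The excess risk bounds below also cover distributions with several Bayes labels. We write $\delta_j$ for the point mass at $j$.

## 3 Fisher Consistency of the Truncated Loss

Two features of $L$ limit the truncation location. The first compares pairs of labels:
$$\rho=\min\frac{L(y,i)-L(y,j)}{L(z,j)-L(z,i)},$$
where the minimum is over all $i,j,y,z$ for which the numerator and denominator are both positive. These ratios form a nonempty set closed under reciprocals, so $0<\rho\le1$.

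The second concerns sets of labels. For nonempty $A\subseteq[k]$, let $M_A(y)$ and $m_A(y)$ be the largest and smallest values of $L(y,j)$ over $j\in A$. For a distribution $\mu$ on $A$, write $L(y,\mu)=\sum_j\mu_jL(y,j)$. When $|A|\ge2$, let
$$v_A=\min_\mu\ \max_{y:\,M_A(y)>m_A(y)}\frac{L(y,\mu)-m_A(y)}{M_A(y)-m_A(y)} .$$
This is the value of the matrix game whose rows are the costs rescaled to $[0,1]$. The rows $y\in A$ show that $v_A>0$, and uniform $\mu$ gives $v_A\le1-1/|A|$. Define
$$\theta=\min_{|A|\ge2}\Big(\frac1{v_A}-1\Big),\qquad \tau(L)=\min(\rho,\theta)>0 .$$

Call $L$ *exceptional* if it is a positive multiple of the Hamming distance on two, three or four points of $\{0,1\}^2$. Up to scaling and relabeling, there are three such matrices.

**Theorem 1.** *If $L$ is not exceptional, then $V_s$ is Fisher consistent on every candidate set if and only if $-\tau(L)\le s\le0$. If $L$ is exceptional, then $V_s$ is Fisher consistent on every candidate set for all $s\le0$.*

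For the 0–1 cost, $\rho=1$ and $v_A=1-1/|A|$, so $\tau=1/(k-1)$. This cost is exceptional exactly when $k=2$. Thus Theorem 1 contains Lemmas 6 and 7 of Liu (2007). It follows from Lemmas 2–4 below.

**Reduction to tied scores:**

For nonempty $A\subseteq C$, let $\boldsymbol f^A$ equal $0$ on $A$ and $-(1+t)\max_{y,j}L(y,j)$ on $C\setminus A$. Both maxima in (2) are then attained in $A$, so the risk of $\boldsymbol f^A$ is
$$R_A=\sum_yP_y\{M_A(y)+t\,m_A(y)\}.$$
In particular, $R_{\{j\}}=(1+t)r_j$.

**Lemma 1.** *If $t\le\rho$, then for every $C$, $P$ and $j\in C$,*
$$\min\{R(\boldsymbol f):f_j=\max_lf_l\}=\min\{R_A:j\in A\subseteq C\}.$$

Proof: The vectors $\boldsymbol f^A$ show that the left side is at most the right side. For the converse, let $w(A)$ denote the left side computed with candidate set $A$. Choose an inclusion-minimal $A\subseteq C$ with $j\in A$ and $w(A)\le w(C)$, and let $\boldsymbol f\in\mathbb R^A$ attain $w(A)$. It suffices to show that $w(A)=R_A$.

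Each $i\in A\setminus\{j\}$ is the only maximizer of $f_l-tL(z,l)$ over $l\in A$ for some $z\in[k]$. Otherwise, deleting $i$ would preserve the second maximum in (2) for every true label and would not increase the first. This would contradict minimality.

We claim that for all $y\in[k]$ and $i,l\in A$,
$$L(y,i)>L(y,l)\quad\Longrightarrow\quad f_l-f_i<L(y,i)-L(y,l).\tag{3}$$
This is clear if $f_l\le f_i$. If $f_l>f_i$, then $i\ne j$. With $z$ chosen for $i$ as above, the definition of $\rho$ gives
$$0<f_l-f_i<t\{L(z,l)-L(z,i)\}\le L(y,i)-L(y,l).$$

The inequalities (3) are strict and finite in number. They therefore hold for $\lambda\boldsymbol f$ whenever $0\le\lambda\le1+\epsilon$, for some $\epsilon>0$. For these $\lambda$, the first maximum in (2) at $\lambda\boldsymbol f$ equals
$$M_A(y)+\lambda\max\{f_i:i\in A,\ L(y,i)=M_A(y)\},$$
which is affine in $\lambda$. The second maximum is convex in $\lambda$. Hence $R(\lambda\boldsymbol f)$ is concave on $[0,1+\epsilon]$.

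Each $\lambda\boldsymbol f$ has a largest coordinate at $j$, so this concave function is minimized at the interior point $\lambda=1$. It is therefore constant, and its value at $\lambda=0$ is $R_A$. □

Reductions to finitely many score vectors are familiar for convex polyhedral losses (Finocchiaro, Frongillo and Waggoner, 2019; Wang and Scott, 2020). Lemma 1 gives one for a nonconvex loss, and it preserves the predicted label.

**Consistency for $t\le\tau$:**

Let $K_A(t)$ be the set of distributions $\mu$ on $A$ such that
$$(1+t)L(y,\mu)\le M_A(y)+t\,m_A(y)\quad\text{for all }y.\tag{4}$$
By the definition of $v_A$, all the sets $K_A(t)$ are nonempty if and only if $t\le\theta$. By the minimax theorem,
$$K_A(t)\ne\emptyset\quad\Longleftrightarrow\quad R_A\ge(1+t)r_A\ \text{ for all }P.\tag{5}$$

**Lemma 2.** *Let $t\le\tau$. Then $V_s$ is Fisher consistent on every $C$. Moreover, for all $C$, $P$, $\boldsymbol f$ and $j\in\operatorname{argmax}_lf_l$,*
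$$c\,(r_j-r_C)\le R(\boldsymbol f)-\min R,\qquad\text{where}\quad c=(1+t)\min_A\ \min_{i\in A}\ \max_{\mu\in K_A(t)}\mu_i .\tag{6}$$
*No larger constant is valid, and $c\ge1-t/\tau$.*

Proof: Lemma 1 and (5) give $\min R=(1+t)r_C$.

To prove consistency, let $j^*$ be the unique Bayes label, and suppose that some minimizer has a largest coordinate $j\ne j^*$. By Lemma 1, there is $A\subseteq C$ containing $j$ with $R_A=(1+t)r_{j^*}$. For $\mu\in K_A(t)$, averaging (4) under $P$ gives $\sum_i\mu_ir_i\le r_{j^*}$. Hence $j^*\in A$, $\mu=\delta_{j^*}$, and
$$(1+t)L(y,j^*)=M_A(y)+t\,m_A(y)\quad\text{whenever }P_y>0 .$$
For such $y$, the equality $L(y,j^*)=m_A(y)$ forces $M_A(y)=m_A(y)$. So the nonempty set $B=A\setminus\{j^*\}$ has $m_B(y)=m_A(y)$ whenever $P_y>0$. It follows that
$$R_B\le R_A=(1+t)r_{j^*}<(1+t)r_B,$$
contrary to (5).

To prove (6), use Lemma 1 to choose $A\subseteq C$ containing $j$ with $R(\boldsymbol f)\ge R_A$. For every $\mu\in K_A(t)$,
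$$R(\boldsymbol f)-(1+t)r_C\ge(1+t)\sum_i\mu_i(r_i-r_C)\ge(1+t)\mu_j(r_j-r_C).$$
Maximizing $\mu_j$ gives (6).

Now suppose that (6) holds with a constant $c'\ge0$. Taking $C=[k]$, $\boldsymbol f=\boldsymbol f^{\{j\}}$ and $P=\delta_i$ with $i\ne j$ gives $c'\le1+t$. Taking $C=A$, $\boldsymbol f=\boldsymbol 0$ and any $j\in A$ gives
$$R_A\ge c'r_j+(1+t-c')r_A\quad\text{for all }P.$$
By the minimax theorem, some distribution $\nu$ on $A$ satisfies
$$M_A(y)+t\,m_A(y)\ge c'L(y,j)+(1+t-c')L(y,\nu)\quad\text{for all }y.$$
Thus $\{c'\delta_j+(1+t-c')\nu\}/(1+t)\in K_A(t)$. Since $A$ and $j$ were arbitrary, $c'\le c$.

Finally, let $\lambda=t/\tau$, $j\in A$ and $\nu\in K_A(\tau)$. Since $L(y,j)\le M_A(y)$, the distribution $\{(1-\lambda)\delta_j+\lambda(1+\tau)\nu\}/(1+t)$ satisfies (4). Hence $c\ge1-\lambda$. □

Integrating (6) over $\boldsymbol x$ shows that, when $c>0$, the excess cost of any classifier is at most $1/c$ times its excess $V_s$-risk. For the 0–1 cost and $|A|\ge2$, condition (4) says that $\mu_y\ge t/(1+t)$ for $y\in A$. The best constant is then
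$$c=1+(k-2)s,$$
which is positive on the whole interval $[-1/(k-1),0]$.

**Inconsistency for $t>\tau$:**

**Lemma 3.** *If $L$ is not exceptional and $t>\tau$, then $V_s$ is not Fisher consistent on some candidate set.*

Proof: There are three cases.

*Case 1: $\theta<t\le\rho$.* By (5), there are $A$ and $P$ with $R_A<(1+t)r_A$. The columns of $L$ are distinct, so we may perturb $P$ to make all the $r_j$ distinct. Take $C=A$. By Lemma 1, some $\boldsymbol f^B$ with $B\subseteq A$ minimizes $R$. Its risk is less than $(1+t)r_A$, so $|B|\ge2$. This minimizer has no unique largest coordinate.

*Case 2: $t>\rho$ and $\rho<1$.* Choose $i,j,y,z$ attaining $\rho$. Put $b=L(y,i)-L(y,j)$ and $a=L(z,j)-L(z,i)$, so that $b=\rho a$. Let $C=\{i,j\}$, let $P$ be supported on $\{y,z\}$, and put $d=f_i-f_j$. Up to an additive constant, the risk is
$$\phi(d)=P_y\min\{[b+d]_+,(1+t)b\}+P_z\min\{[a-d]_+,(1+t)a\}.$$
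This function is nonincreasing for $d\le-b$, concave on $[-b,a]$, and nondecreasing for $d\ge a$. Its minimum is therefore the smaller of
$$\phi(-b)=P_za(1+\rho)\quad\text{and}\quad\phi(a)=P_yb\{1+\min(t,1/\rho)\}.$$
Since $\min(t,1/\rho)>\rho$, we can choose $P$ with $P_yb<P_za$ and $\phi(-b)<\phi(a)$. Then $r_i-r_j=P_yb-P_za<0$, but the minimizer $d=-b$ predicts $j$.

*Case 3: $t>\rho=1$.* For each pair $i\ne j$, all nonzero values of $|L(y,i)-L(y,j)|$ are now equal. Taking $y=i$ and $y=j$ shows that $L$ is symmetric and that the common value is $L(i,j)$. Thus, in any triangle of labels, two unequal sides differ by the third. Every triangle is therefore equilateral or has sides $(a,a,2a)$.

We claim that some triangle is equilateral. Suppose not. If $k=2$, then $L$ is exceptional. Otherwise, scale and relabel so that $L(1,2)=L(2,3)=1$ and $L(1,3)=2$. The distances from any further label $l$ to labels $1$ and $3$ are either both $1$, or are $2$ and $4$. The latter would give a triangle with sides $1$ and $4$. Hence $L(l,1)=L(l,3)=1$, and then $L(l,2)=2$. Two further labels would be at distance $2$ from each other and would form an equilateral triangle with label $2$. So $k\le4$ and $L$ is exceptional, a contradiction.

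Let $C$ be an equilateral triangle with side $a$. Let $P$ be supported on $C$, with distinct probabilities below $1/2$. At $t=1$ we have $R_{\{j\}}=2a(1-P_j)>a$, $R_A\ge a$ for $|A|=2$, and $R_C=a$. By Lemma 1, $\boldsymbol 0$ is a minimizer at $t=1$. Increasing $t$ does not decrease any risk and leaves $R(\boldsymbol 0)=a$ unchanged. Thus $\boldsymbol 0$ is a minimizer for every $t>1$. □

**The exceptional costs:**

**Lemma 4.** *If $L$ is exceptional, then $V_s$ is Fisher consistent on every $C$ for all $s\le0$.*

Proof: Rescale $L$ and $\boldsymbol f$ so that $L$ is the Hamming distance. Two adjacent labels have cost differences $\pm1$, and two opposite labels have differences $0$ or $\pm2$. Hence $\rho=1$.

At $t=1$, condition (4) holds for uniform $\mu$ when $|A|\in\{1,2,4\}$. When $|A|=3$, we may take $A=\{00,01,11\}$ by symmetry, and $\mu=(1/4,1/2,1/4)$ works. Thus $\tau=1$, and Lemma 2 covers $t\le1$.

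Let $t>1$. From (2),
$$V_s(\boldsymbol f,y)\ge V_{-1}(\boldsymbol f,y)+(t-1)m_C(y).\tag{7}$$
So $R\ge2r_C+(t-1)E[m_C(Y)]$. We show that this bound is attained by $f_l=-L(j^*,l)$, where $j^*$ is the Bayes label.

By the triangle inequality, the first maximum in (2) is $L(y,j^*)$. Next, some point $l\in C$ nearest to $y$ satisfies $L(y,l)+L(l,j^*)=L(y,j^*)$. If $y\in C$, take $l=y$. If $j^*$ is nearest, take $l=j^*$. In the remaining case $y$ and $j^*$ are opposite, and every point lies between them. Using this $l$ in the second maximum gives $V_s(\boldsymbol f,y)\le2L(y,j^*)+(t-1)m_C(y)$, as required.

By (7), every minimizer for $V_s$ is therefore a minimizer for $V_{-1}$, which is consistent. □

Remark: An equilateral triangle $A$ has $v_A\ge2/3$. The classification in Case 3 thus shows that $\tau<1$ for every nonexceptional $L$. Consequently, Loss (c) is Fisher consistent on every candidate set only for the three exceptional matrices.

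## 4 Fisher Consistency on the Full Label Set

In this section $C=[k]$, and we write $r=r_{[k]}$. Lemma 2 gives consistency for $t\le\tau$, but a larger $t$ may now be allowed.

For a map $\sigma:[k]\to[k]$, define
$$u_\sigma(P)=E[L(Y,\sigma(Y))],\qquad W_\sigma(P)=\max E[L(Y,\sigma(Y'))],$$
where the maximum is over joint distributions of $(Y,Y')$ with both marginals equal to $P$. Choosing a label $\sigma(y)$ in the second maximum of (2) gives
$$R(\boldsymbol f)=\min_\sigma\Big[\sum_yP_y\big(\max_j\{f_j+L(y,j)\}-f_{\sigma(y)}\big)+t\,u_\sigma(P)\Big].$$
Linear programming duality for the transportation problem gives
$$W_\sigma(P)=\min\Big\{\sum_yP_y(\xi_y-f_{\sigma(y)}):\ \xi_y-f_j\ge L(y,j)\text{ for all }y,j,\ \ f_1=0\Big\}.\tag{8}$$
Nowak-Vila, Rudi and Bach (2022) used this duality with $\sigma$ the identity. It follows that
$$F(P):=\min_{\boldsymbol f}R(\boldsymbol f)=\min_\sigma\{W_\sigma(P)+t\,u_\sigma(P)\}.\tag{9}$$

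Independent $Y$ and $Y'$ show that $W_\sigma\ge r$, and constant maps show that $F\le(1+t)r$. Hence $F=(1+t)r$ for all $P$ if and only if $t\le\tau^*$, where
$$\tau^*(L)=\inf\Big\{\frac{W_\sigma(P)-r(P)}{r(P)-u_\sigma(P)}:\ P,\sigma\text{ such that }u_\sigma(P)<r(P)\Big\}.$$
The identity map shows that $\tau^*$ is finite, and the proof of Lemma 2 shows that $\tau^*\ge\tau$.

**Theorem 2.** *Let $C=[k]$.*

*(1) For every $L$ and every $t<\tau^*$, the loss $V_s$ is Fisher consistent. Moreover, $(1-t/\tau^*)(r_j-r)\le R(\boldsymbol f)-\min R$ for all $P$, $\boldsymbol f$ and $j\in\operatorname{argmax}_lf_l$.*

*(2) Suppose that the off-diagonal entries of $L$ are algebraically independent over $\mathbb Q$, as they are for Lebesgue-almost every $L$. Then $V_s$ is Fisher inconsistent for all but finitely many $t>\tau^*$.*

Proof: For (1), note that $V_s$ is concave in $t$ and that $V_0(\boldsymbol f,y)\ge L(y,j)$. With $\lambda=t/\tau^*$, we get
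$$R(\boldsymbol f)\ge(1-\lambda)r_j+\lambda(1+\tau^*)r.$$
Subtracting $(1+t)r$ proves the claim.

We prove (2) in three steps. Suppose that $t>\tau^*$ and that $V_s$ is consistent.

*Step 1: a piece of the Bayes boundary on which $F<(1+t)r$.* The function $D=(1+t)r-F$ is positive somewhere. Since $F$ is concave, $D$ is convex on each polytope $\{P:r_i=r\}$, which we call a cell. So $D(P^0)>0$ at a vertex $P^0$ of some cell. Since $D$ vanishes at point masses, $P^0$ is not a vertex of the simplex, and it has at least two Bayes labels.

Adding a little mass to any Bayes label makes it the unique Bayes label. Hence every neighborhood of $P^0$ meets the interiors of two cells. It follows that $D>0$ on a relatively open piece $\Omega$ of a common facet of two cells, inside the interior of the simplex. Let $i,j$ be the labels of these cells, and put $\gamma_y=L(y,i)-L(y,j)$. Then $\Omega$ lies in the hyperplane $\langle P,\gamma\rangle=0$.

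*Step 2: $F$ bends along $\Omega$.* Suppose that $F$ is linear on an open ball around a point of $\Omega$. Take a minimizer $\boldsymbol f$ at a point of the ball whose unique Bayes label is $i$. The risk of $\boldsymbol f$ is linear in $P$, is at least $F$, and equals $F$ at that interior point. So it equals $F$ on the whole ball. Then $\boldsymbol f$ is also a minimizer where $j$ is the unique Bayes label, contrary to consistency.

By (8) and (9), $F$ is the minimum of finitely many linear functions $\langle P,\alpha+t\ell_\sigma\rangle$. Here $\ell_\sigma(y)=L(y,\sigma(y))$, and $\alpha_y=\xi_y-f_{\sigma(y)}$ for a vertex of the polyhedron in (8). The possible pairs $(\alpha,\sigma)$ do not depend on $t$. Near a generic point of $\Omega$, the function $F$ is the minimum of two distinct such functions that agree on $\Omega$. Therefore
$$\alpha-\alpha'+t(\ell_\sigma-\ell_{\sigma'})\in\mathbb R\gamma.\tag{10}$$
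If $\ell_\sigma-\ell_{\sigma'}\notin\mathbb R\gamma$, at most one $t$ satisfies (10). There are finitely many choices of $(i,j,\alpha,\alpha',\sigma,\sigma')$. After excluding finitely many $t$, we therefore have $\ell_\sigma-\ell_{\sigma'}=\kappa\gamma$ for some $\kappa$.

*Step 3: algebraic independence.* Put $\beta=\ell_\sigma-\ell_{\sigma'}$. The relations $\beta_y\gamma_z=\beta_z\gamma_y$ must be polynomial identities in the off-diagonal entries of $L$. Both $\beta_y$ and the nonzero form $\gamma_y$ involve only row $y$. Hence $\beta_y/\gamma_y$ is the constant $\kappa$ as a rational function. Comparing coefficients gives
$$\delta_{\sigma(y)}-\delta_{\sigma'(y)}=\kappa(\delta_i-\delta_j)\quad\text{for every }y,$$
where the $y$-th coordinates agree because both sides sum to zero.

If $\kappa\ne0$, then $\sigma$ is constant. At the chosen point of $\Omega$ we then have $F\ge W_\sigma+tu_\sigma\ge(1+t)r$, contrary to $D>0$.

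If $\kappa=0$, then $\sigma=\sigma'$ and $F=W_\sigma+tu_\sigma$ near the chosen point. So $W_\sigma$ bends along an open piece of $\Omega$. By complementary slackness, a vertex in (8) is optimal exactly when some coupling of the laws of $Y$ and $\sigma(Y)$ is supported on its tight constraints. The set of such $P$ is a rational polytope. Thus $W_\sigma$ can bend only along rational hyperplanes, and $\gamma$ is a multiple of a rational vector. But $\gamma_j/\gamma_i=-L(j,i)/L(i,j)$ is irrational. □

The argument relating the bends of $F$ to the Bayes boundary is in the spirit of Finocchiaro, Frongillo and Waggoner (2019). Common cost matrices are not generic, so we treat three families directly.

**The Hamming cost:**

**Lemma 5.** *If the columns of $L$ have affine dimension $d$ and its entries are integers at most $N$, then $\tau\ge1/\max(d,N)$.*

Proof: Integrality gives $\rho\ge1/N$. To bound $\theta$, we use the classical Helly argument for the Minkowski–Radon inequality. Fix $A$. For each $y$, consider the vectors $\eta$ in the convex hull of the columns indexed by $A$ that satisfy
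$$\eta_y\le\frac{d\,M_A(y)+m_A(y)}{d+1}.$$
Any $d+1$ of these convex sets intersect: for each of the $d+1$ rows choose a column attaining $m_A$, and average these columns. By Helly's theorem all the sets intersect. This says that $K_A(1/d)\ne\emptyset$. □

**Lemma 6.** *Let $L$ be the Hamming distance on $\{0,1\}^q$. Then $V_s$ is Fisher consistent on every candidate set for $t\le1/q$. If there is a Hadamard matrix of order $n$ with $4\le n\le q+1$, then $V_s$ is inconsistent on the full label set for every $t>1/(n-1)$.*

Proof: The cost is affine in the predicted word, so Lemmas 2 and 5 give the first claim.

For the second, normalize the first column of the Hadamard matrix to be constant and delete it. Write the rows as binary words and pad them with zeros. This gives a set $S$ of $n$ words at mutual distance $n/2$, balanced in each of the first $n-1$ coordinates. Under the uniform distribution $P^0$ on $S$, every word of the corresponding $(n-1)$-dimensional subcube is a Bayes label, with risk $(n-1)/2$.

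Lemma 5 gives $\tau^*\ge1/(n-1)$ for that subcube. Hence
$$W_\sigma(P^0)+\frac{u_\sigma(P^0)}{n-1}\ge\frac n2$$
for maps $\sigma$ into the subcube. The same holds for every $\sigma$, since setting its padded coordinates to zero increases neither term.

Let $t>1/(n-1)$ and $P=(1-\epsilon)P^0+\epsilon\delta_y$, with $y\in S$ and $\epsilon>0$ small. If $\sigma$ moves a word of $S$, then $W_\sigma+tu_\sigma>n/2$ at $P^0$, and hence at $P$. If $\sigma$ fixes every word of $S$, then $W_\sigma(P)=n/2$, because $\max_zP_z\le1/2$ permits a coupling with $Y\ne Y'$. By (9), the vector $\boldsymbol f^S$, whose risk is $n/2$, is a minimizer. Yet $y$ is the unique Bayes label. □

Hadamard matrices exist for all powers of two. So, for $q\ge3$, consistency on the full label set holds for $t\le1/q$ and fails for $t>2/q$. When $q+1$ is the order of a Hadamard matrix, the exact range is $s\in[-1/q,0]$. Here $q=\log_2k$, so the range is much wider than $[-1/(k-1),0]$.

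**Class weights:**

Let $L(y,j)=w_yI(j\ne y)$, with weights that are not all equal. Then $\rho=w_{\min}/w_{\max}$ and $v_A=1-1/|A|$, so
$$\tau=\min\Big\{\frac{w_{\min}}{w_{\max}},\ \frac1{k-1}\Big\}.$$
The range $[-\tau,0]$ is exact on the full label set as well. Case 1 of Lemma 3 applies with $A=[k]$. In Case 2, $P$ is supported on $\{i,j\}$, and on this support every label $l\notin\{i,j\}$ costs at least as much as $i$. Deleting $l$ and replacing $f_i$ by $\max(f_i,f_l)$ does not increase $R$. So the minimizer found in Case 2, extended by very negative scores, is a minimizer on $[k]$. Since $r_l=r_i+r_j$, label $i$ remains the unique Bayes label.

**Tree metrics:**

Let $L$ be the distance on the vertices of a tree with positive edge weights. Nowak-Vila, Rudi and Bach (2022) proved that $W_{\mathrm{id}}=2r$ for such costs. The triangle inequality gives $W_\sigma+u_\sigma\ge W_{\mathrm{id}}$, so $\tau^*\ge1$. By Theorem 2, every $s\in(-1,0]$ is Fisher consistent on the full label set, whatever the size of the tree. Without truncation, the argmax rule is consistent only when the tree is a path (Fei and Luo, 2026). For a unit star with three leaves we have $\tau\le1/2$, so the two thresholds can differ.

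## 5 Inconsistency under Bounded Constraints

We return to equal costs and the untruncated loss $V(\boldsymbol f,y)=H_1(g_y)$. When $\max_jP_j<1/2$, its risk is minimized at $\boldsymbol 0$ (Liu, 2007, Lemma 4). A successful constraint set would therefore have to exclude $\boldsymbol 0$. The next result rules out all compact convex sets, including those that treat the classes asymmetrically.

**Theorem 3.** *Let $k\ge3$, and let $\mathcal K\subset\mathbb R^k$ be nonempty, compact and convex. The Crammer–Singer loss subject to $\boldsymbol f\in\mathcal K$ is not Fisher consistent.*

Proof: Write $V(\boldsymbol f,y)=\max_ja_{yj}(\boldsymbol f)$, where $a_{yj}(\boldsymbol f)=I(j\ne y)+f_j-f_y$. Let $\psi(\boldsymbol f)=\sum_yV(\boldsymbol f,y)$ and $\psi^*=\min_{\mathcal K}\psi$. By the minimax theorem, there is a row-stochastic matrix $(\mu_{yj})$ such that
$$\sum_{y,j}\mu_{yj}a_{yj}(\boldsymbol f)\ge\psi^*\quad\text{for all }\boldsymbol f\in\mathcal K.\tag{11}$$
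Choose $i\in\{2,3\}$ with $\mu_{1i}\le1/2$. For $0<\epsilon<1/2$, let $\boldsymbol f^\epsilon$ minimize $\psi+\epsilon V(\cdot,i)$ over $\mathcal K$. This objective is proportional to the risk under a distribution whose unique Bayes label is $i$.

Suppose that the constrained loss is consistent. Then $g^\epsilon=f_i^\epsilon-\max_{j\ne i}f_j^\epsilon>0$. A limit point $\boldsymbol h$ of $\boldsymbol f^\epsilon$ as $\epsilon\to0$ satisfies $\psi(\boldsymbol h)=\psi^*$ and $V(\boldsymbol h,i)\le1$. Comparing $\boldsymbol f^\epsilon$ with $\boldsymbol h$ gives
$$\psi(\boldsymbol f^\epsilon)-\psi^*\le\epsilon\{1-V(\boldsymbol f^\epsilon,i)\}\le\epsilon g^\epsilon .$$
On the other hand, (11) gives
$$\psi(\boldsymbol f^\epsilon)-\psi^*\ge\sum_{y,j}\mu_{yj}\{V(\boldsymbol f^\epsilon,y)-a_{yj}(\boldsymbol f^\epsilon)\}\ge\sum_{j\ne i}\mu_{1j}\{a_{1i}(\boldsymbol f^\epsilon)-a_{1j}(\boldsymbol f^\epsilon)\}\ge\frac{g^\epsilon}2 .$$
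These bounds contradict $\epsilon<1/2$. □

## 6 Discussion

Compact convex constraints cannot repair the Crammer–Singer loss, whereas truncation repairs it for every cost matrix over an interval of positive length. The endpoint $-1/(k-1)$ known for equal costs comes from the game values $v_A$. Unequal costs add a second restriction, $\rho$, which is already present for two classes. The common choice $s=-1$ lies outside the interval $[-\tau,0]$ for all but three matrices. For the Hamming cost on $q$ bits, using $s=-1/q$ restores consistency while keeping the same two maximizations in the loss.

Theorem 1 is a complete characterization when consistency is required on every candidate set. For the full label set alone, Theorem 2 gives sufficiency for all costs. Its converse assumes generic costs, and it leaves undecided the endpoint and finitely many other locations. We do not know whether the consistent locations on the full label set form an interval for every $L$. All our results concern global minimizers of the population risk, and finding such minimizers remains a nonconvex problem.
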